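# THE UNBOUNDED KNAPSACK PROBLEM AND INTEGER PROGRAMS WITH FEW CONSTRAINTS: DOMINANCE RELATIONS FOR FASTER ENUMERATION IN POLYNOMIAL SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an integer program with $m$ equations, integer coefficients of absolute value at most $\Delta$, and nonnegative variables without upper bounds. Dynamic programming solves it in time $(2m\Delta)^{O(m)}$ times a polynomial, using a table of comparable size. The best previous algorithm in polynomial space has an exponent larger by a factor of order $\log m+\log\log\Delta$. We remove this factor for the feasibility problem, for integer objectives with coefficients of size $(2m\Delta)^{O(m)}$, and for rational objectives with $O(m\log 2m\Delta)$ distinct coefficients. For an arbitrary rational objective with $p$ distinct coefficients we reduce the factor to $O(\log\log\log p)$. The algorithm is deterministic. We also show that, for the knapsack problem, no fixed expression in sums and maxima of the prices can match our bound.

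## Form of the Problem.

The unbounded knapsack problem is

(1) Maximize $cx$ subject to $ax\le b$, $x\ge 0$ and $x$ integer,

where the weights $a_i$ are positive integers and the *prices* $c_i$ are positive rationals. We treat it as a case of

(2) Maximize $cx+dAx$ subject to $Ax\in K$, $x\ge0$ and $x$ integer.

Here $A$ is an integer $m\times n$ matrix with columns $a_1,\dots,a_n$, and the positive integer $\Delta$ bounds the absolute values of its entries. The row vectors $c$ and $d$ are rational, and $K\subseteq\mathbb R^m$ is given by rational linear inequalities. The usual standard form has $d=0$ and $K=\{b\}$. Polyhedral constraints on $Ax$ are studied in [4], and cost us nothing extra.

Let $p$ be the number of distinct prices. Let $L$ be $m+\lceil\log 2n\Delta\rceil$ plus the encoding length of $d$, of $K$ and of the $p$ distinct prices. Logarithms are to base 2 unless written $\ln$. Columns and prices are read by index when needed, and "space" means working memory.

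Gilmore and Gomory [8] solved (1) by an enumeration that keeps only a few solutions in memory. Glover [9] gave relations by which one combination of items can be discarded in favor of another, so that fewer solutions need be examined. Dynamic programming carries such discarding much further, but stores a winner for every total weight. The question left by this comparison is whether enumeration, with its small memory, can be guaranteed the speed of dynamic programming.

Write $\lambda(p)=\log\log\log(p+15)$. We show that (2) can be solved in

$$\text{time } (2m\Delta)^{O(m\lambda(p))}(nL)^{O(1)}\qquad\text{and space } L^{O(1)}.$$

The factor $\lambda(p)$ can be dropped when $p=O(m\log 2m\Delta)$, or when the prices are integers of absolute value $(2m\Delta)^{O(m)}$. These cases include feasibility and the cutting stock problem with one stock length.

We first review the methods previously available, and then develop the relations on which the new one rests.

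## Methods That Avoid the Table.

Eisenbrand and Weismantel [6] and Jansen and Rohwedder [12] solve the standard form by dynamic programming in time $(2m\Delta)^{O(m)}$ times a polynomial. Under the Exponential Time Hypothesis, feasibility for matrices of zeros and ones cannot be decided in time $2^{o(m\log m)}$ times a polynomial [17]. This is therefore the running time to aim for.

One way to avoid the table is to extract a coefficient of a generating function by evaluating it at many points, as Lokshtanov and Nederlof [18] and Kane [14] do. For a single constraint this takes polynomial space, and time polynomial in the magnitudes of the weights and the prices. It is of no direct use for large prices. With several constraints its cost depends on the number of possible right-hand sides, which the proximity theorem of [6] reduces only to $(2m\Delta)^{O(m^2)}$.

A second way is to divide a solution into halves and try every total for the first half, in the manner of Savitch [20]. This permits arbitrary prices, but each level of division multiplies the time by the number of totals.

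The closest earlier result, and the best known to us, is that of Rohwedder and Węgrzycki [19]. They solve the standard form in polynomial space and time

$$(m\Delta)^{O(m(\log m+\log\log\Delta))}$$

times a polynomial. After repeated columns are discarded, $p\le(2\Delta+1)^m$. Our factor $\lambda(p)$ is therefore at most of the order of the logarithm of their extra factor.

Several of our ingredients are old. The observation that a part of a best solution must itself be best underlies Glover's first theorem [9]. Its use in counting goes back to Gomory [10] and to Eisenbrand and Shmonin [5], and its lexicographic form appears in [16] and [3]. We follow the general plan, as we understand it from [19], of finding the support of a solution and then solving a problem in few variables.

We add two things. A truncation reduces the final problem to $O(k/\log k)$ variables, where $k$ bounds the support. And a new recursion finds the support by narrowing the set of available prices, with exponentially fewer levels than repeated halving.

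## Relations for an Algorithm in Polynomial Space.

In this section a *vector* is a nonnegative integer $n$-vector, and $|x|=\sum_i x_i$. The *signature* of $x$ is the pair $(|x|,Ax)$. Its *price set* is $\{c_i:x_i>0\}$.

We say that $y$ *beats* $x$ if they have the same signature and either $cy>cx$, or $cy=cx$ and $y$ is lexicographically larger. A vector that is not beaten is *undominated*. Each signature that occurs has finitely many vectors, and exactly one of them is undominated. Only undominated vectors need be examined in solving (2).

Let $k\ge2$ be the least power of two such that

$$(k^2+1)(2k^2\Delta+1)^m<2^k,$$

and put $Q=2^k$. Taking logarithms gives $k=\Theta(m\log 2m\Delta)$, so that $Q=(2m\Delta)^{O(m)}$.

Let $\Sigma_t$ be the set of pairs $(j,w)$ with $j\in\{0,\dots,t\}$, $w\in\mathbb Z^m$ and $\|w\|_\infty\le t\Delta$. It contains the signature of every vector with $|x|\le t$, and

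(3) $\quad|\Sigma_t|<Q$ whenever $t\le k^2$.

All proofs are in the appendix.

**Theorem 1.** Let $x$ be undominated. Then

(i) every vector $z\le x$ is undominated;

(ii) $x$ has fewer than $k$ positive components;

(iii) the truncated vector $z_i=\min(x_i,k)$ satisfies $\prod_i(z_i+1)<Q$.

**Example.** Take $A=(2\ 3\ 4)$ and $c=(3\ 5\ 6)$. The vectors $(1,0,1)$ and $(0,2,0)$ both have signature $(2,6)$, and their values are 9 and 10. By (i), no undominated vector uses both the first and the third item, however large the right-hand side may be.

We use one outside result. An integer linear program with $r$ variables and encoding length $\ell$ can be solved, or shown infeasible or unbounded, in time $r^{O(r)}\ell^{O(1)}$ and space $\ell^{O(1)}$. This is Kannan's algorithm [15] with the refinement of Frank and Tardos [7].

Applied to a whole support it would cost $k^{O(k)}=Q^{O(\log k)}$, which is too much. Part (iii) shows that the small components can be enumerated cheaply, and that fewer than $k/\log k$ large ones remain.

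**Theorem 2.** Let $X$ be a set of at most $k$ indices. In time $(QL)^{O(1)}$ and space $L^{O(1)}$ one can generate and solve, one after another, at most $Q^3$ restrictions of (2) such that every feasible undominated vector with support $X$ is feasible for one of them.

It remains to list the possible supports. By Theorem 1 the indicator vector of such a support is undominated and has its signature in $\Sigma_k$. So it is enough to recover a short undominated vector from its signature. This is easy once its prices are known.

**Theorem 3.** Let $(j,w)\in\Sigma_k$, and let $\Gamma$ be a multiset of $j$ prices. Consider the vectors of signature $(j,w)$ whose prices, counted with multiplicity, form $\Gamma$. In time $(QnL)^{O(1)}$ and space $L^{O(1)}$ one can find the lexicographically largest of them, or determine that there is none.

When $p=O(k)$ there are only $Q^{O(1)}$ choices of $\Gamma$, and these three theorems already give the time of dynamic programming. Glover [9] records that equal prices were unexpectedly common in the problems of Gilmore and Gomory. With several constraints an equality of prices no longer allows a variable to be dropped, but it still helps in this way.

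For general prices we need a relation of another kind. It says that a short list of small sets confines every large set whose small subsets are all on the list.

**Theorem 4.** Let $t\ge1$ be an integer and $D>1$. Let $\mathcal F$ be a list, with repetitions allowed, of fewer than $D^t$ subsets of a finite set $U$, each having at most $t$ elements. Let $N(P)$ be the number of entries of $\mathcal F$ that contain $P$. For $P$ in $\mathcal F$ put

$$U_P=\{\gamma\in U: N(P\cup\{\gamma\})\ge N(P)/D\}.$$

Then $|U_P|\le tD$. Moreover, if $Y\subseteq U$ and every subset of $Y$ with at most $t$ elements occurs in $\mathcal F$, then $Y\subseteq U_P$ for some $P$ in $\mathcal F$.

This is an elementary statement of the type supplied by the container method [2, 21]. Its proof is the choice of an extremal subset, familiar from work on spread families [1]. What we claim is its use in the recursion below.

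**Example.** Let $\mathcal F$ consist of the 13 distinct sets of at most two elements that lie in $\{1,2,3\}$ or in $\{4,5,6\}$, with $t=2$ and $D=4$. Then $N(\{1\})=3$, $N(\{1,2\})=1$ and $N(\{1,4\})=0$. Thus $U_{\{1\}}=\{1,2,3\}$.

We now define a procedure $\mathrm{BEST}(U,u,v,\sigma)$. Its arguments are integers $0\le v\le u\le\log k$, a set $U$ of at most $k\,2^{2^u}$ prices, and a pair $\sigma=(j,w)\in\Sigma_{k/2^v}$.

1. If $u-v\le1$, apply Theorem 3 to every multiset of $j$ prices from $U$. Return the best vector found, if any.
2. Otherwise put $h=\lfloor(u+v)/2\rfloor$, $t=k/2^h$ and $D=2^{2^h}$. Let $\mathcal F$ be the list of price sets of the vectors returned by $\mathrm{BEST}(U,u,h,\tau)$ as $\tau$ runs through $\Sigma_t$.
3. For each entry $P$ of $\mathcal F$, compute $U_P$ and call $\mathrm{BEST}(U_P,h,v,\sigma)$. Return the best vector found, if any.

Here "best" refers to the order defined by "beats." The list $\mathcal F$ is never stored, but is generated afresh whenever it is needed.

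**Theorem 5.** Any vector returned by $\mathrm{BEST}(U,u,v,\sigma)$ has signature $\sigma$. If there is an undominated vector of signature $\sigma$ whose price set lies in $U$, that vector is returned. The procedure takes time $Q^{O(\log(2+u-v))}(nL)^{O(1)}$ and space $L^{O(1)}$.

The source of the gain can be seen by putting $\rho=2^{u-v}$. Direct enumeration would cost $Q^{O(\rho)}$. Dividing a solution into halves replaces $\rho$ by $\rho/2$, at the cost of a factor $Q^{O(1)}$. Steps 2 and 3 pay a factor of the same order and replace $\rho$ by about $\sqrt\rho$. The first call has fewer items to choose, and its answers leave the second call fewer prices to choose from.

**Theorem 6.** Problem (2) can be solved, or shown infeasible or unbounded, deterministically in time

$$(2m\Delta)^{O(m\lambda(p))}(nL)^{O(1)}$$

and space $L^{O(1)}$. If $p=O(m\log 2m\Delta)$, and in particular for the feasibility problem, the time is $(2m\Delta)^{O(m)}(nL)^{O(1)}$.

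**Corollary 1 to Theorem 6.** If the prices are integers of absolute value $(2m\Delta)^{O(m)}$, then (2) can be solved in time $(2m\Delta)^{O(m)}(nL)^{O(1)}$ and space $L^{O(1)}$.

**Corollary 2 to Theorem 6.** Problem (1), with weights at most $\Delta$ and arbitrary positive rational prices, can be solved in polynomial space and in time $(2\Delta)^{O(\lambda(n))}$ times a polynomial in the input length.

For a fixed list of prices, the space in Theorem 6 depends on $n$ only through $\log n$. The columns may therefore be far too numerous to write down, as they are in the application that motivated [8] and [9].

**Corollary 3 to Theorem 6.** Consider the cutting stock problem with $m$ ordered lengths, demands written in binary, and $q$ stock lengths in unlimited supply at positive rational costs. Suppose that at most $\Delta$ pieces of any one ordered length fit in a stock length. An optimal integer solution can be found in space polynomial in the input length, and in time $(2m\Delta)^{O(m\lambda(q))}$ times a polynomial. For one stock length the exponent is $O(m)$.

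The sets $U_P$ depend on the outcomes of earlier price comparisons. Some such dependence is necessary. Call a *fixed scheme* an expression built from $c_1,\dots,c_n$ by the binary operations $+$ and $\max$, and let its *length* be the number of occurrences of prices. A recursion that stores no table, and splits the problem in ways determined by $a$ and $b$ alone, evaluates such an expression.

**Theorem 7.** For infinitely many $n$ there are positive integer weights $a_1,\dots,a_n$, with maximum $\Delta$, and a capacity $b$ with the following property. Every fixed scheme that equals the optimal value of (1) for all positive prices has length $\Delta^{\Omega(\log\log n)}$.

Corollary 2 lies strictly below this bound. The proof of Theorem 7 adapts standard arguments for monotone formulas [13, 11].

## Conclusion.

For integer programs with few constraints and no upper bounds, dominance relations can take the place of the dynamic programming table. For feasibility, for few distinct prices, and for integer prices of moderate size, the exponent is that of dynamic programming up to a constant factor.

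Two limitations remain. For arbitrary prices we have not removed the factor $\log\log\log p$. And the results do not cover upper bounds on the variables, unless these are counted among the $m$ constraints. With upper bounds an exchange inside one part of a solution may call for items already used by another part, and Theorem 1(i) fails.

## APPENDIX

**Proof of Theorem 1.** If $z\le x$ is beaten by $y$, then $x-z+y$ is a vector that beats $x$. This gives (i).

Distinct undominated vectors have distinct signatures. Hence, by (i) and (3), any $z\le x$ with $|z|\le k^2$ has fewer than $Q$ vectors below it, itself included. That is,

(4) $\quad\prod_i(z_i+1)<Q$.

If $x$ had $k$ positive components, the indicator vector of these would violate (4). This gives (ii). The truncated vector therefore has $|z|\le k^2$, and (iii) is a case of (4). ∎

**Proof of Theorem 2.** Enumerate the vectors $z$ that vanish outside $X$, have all components at most $k$, and satisfy (4). Their number is at most

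$$Q^2\sum_z\prod_{i\in X}(z_i+1)^{-2}\le Q^2\Big(\sum_{l\ge1}l^{-2}\Big)^{|X|}\le Q^2 2^k=Q^3.$$

They can be generated in lexicographic order with polynomial work for each, since a partial assignment satisfying (4) can always be completed with zeros.

For each $z$, restrict (2) by requiring $x_i=z_i$ where $z_i<k$, and $x_i\ge k$ where $z_i=k$. By Theorem 1(iii), a feasible undominated vector with support $X$ is feasible for the restriction belonging to its own truncation.

If $r$ components of $z$ equal $k$, then $r\le k$ and $(k+1)^r<Q$. Hence $r^r<Q$. The restriction has $r$ variables and encoding length $L^{O(1)}$, so the quoted result of [15, 7] solves it within the stated bounds. When $r=0$ there is just one vector to check. ∎

**Proof of Theorem 3.** We first decide existence, by the method of [18, 14]. Put $R=2k\Delta+1$ and

$$e(y)=\sum_{l=1}^m y_lR^{l-1}.$$

On integer points with $\|y\|_\infty\le k\Delta$ the map $e$ is injective, and $|e(y)|\le(R^m-1)/2$. Write $\Gamma=\{\gamma_1,\dots,\gamma_j\}$ and consider the Laurent polynomial

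$$F(\xi)=\xi^{-e(w)}\prod_{l=1}^{j}\ \sum_{i:\,c_i=\gamma_l}\xi^{e(a_i)}.$$

Its constant term $M$ counts the sequences of columns with prices $\gamma_1,\dots,\gamma_j$ and sum $w$. Thus $0\le M\le n^k$, and we must decide whether $M>0$.

All exponents in $F$ have absolute value at most $R^m-1\le Q-2$. For a prime $\pi>Q$, the sum of $\xi^s$ over the nonzero residues $\xi$ vanishes modulo $\pi$ when $0<|s|<\pi-1$. Consequently

$$\sum_{\xi=1}^{\pi-1}F(\xi)\equiv -M\pmod\pi .$$

Evaluate this sum for each of the first $\lceil\log n\rceil+1$ primes above $Q$. Their product exceeds $n^k$, so $M=0$ exactly when all the sums vanish. By Bertrand's postulate these primes are at most $4nQ$, and they can be found by trial division. Each value of $F$ is computed by passing $j$ times through the columns while holding a few residues. The test therefore meets the stated bounds.

Suppose a vector exists and $j>0$. Find the least $i$ such that $c_i\in\Gamma$ and a vector exists for $(j-1,w-a_i)$ with one copy of $c_i$ removed from $\Gamma$. If $\|w-a_i\|_\infty>k\Delta$, the answer for that $i$ is negative without a test.

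All the vectors under consideration vanish before position $i$, and at least one is positive there. The lexicographically largest is therefore positive at $i$. Removing one unit of item $i$ from it leaves the lexicographically largest vector for the reduced data. Repeating this step recovers the vector with at most $jn$ further tests. ∎

**Proof of Theorem 4.** Each entry containing $P$ has at most $t$ elements, so

$$\sum_{\gamma\in U}N(P\cup\{\gamma\})\le tN(P).$$

Since $N(P)\ge1$ for $P$ in $\mathcal F$, it follows that $|U_P|\le tD$.

Now choose $P\subseteq Y$ of largest cardinality subject to

$$|P|\le t\qquad\text{and}\qquad N(P)\le|\mathcal F|/D^{|P|}.$$

The empty set qualifies, so such a choice exists. By hypothesis $P$ occurs in $\mathcal F$. Hence $N(P)\ge1$, which gives $D^{|P|}\le|\mathcal F|<D^t$ and so $|P|<t$. For $\gamma\in Y\setminus P$, maximality then gives

$$N(P\cup\{\gamma\})>|\mathcal F|/D^{|P|+1}\ge N(P)/D.$$

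Thus $Y\setminus P\subseteq U_P$. Also $P\subseteq U_P$ by definition. ∎

**Proof of Theorem 5.** We first check that the recursive calls are legitimate. In Step 2 we have $v<h<u$. The number $t$ is a positive integer because $k$ is a power of two, and $D^t=Q$. By (3), $\mathcal F$ has fewer than $Q$ entries, each with at most $t$ elements. Theorem 4 gives $|U_P|\le tD\le k\,2^{2^h}$, as Step 3 requires.

We prove correctness by induction on $u-v$. That a returned vector has signature $\sigma$ is immediate. Let $x$ be undominated, with signature $\sigma$ and price set $Y\subseteq U$. Since $x$ beats every other vector of this signature, it is enough to show that $x$ is among the vectors found.

In Step 1, the multiset of prices of $x$ is tried. All vectors with that multiset have the same value $cx$. So $x$ is the lexicographically largest of those with signature $\sigma$, and Theorem 3 finds it.

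In Step 2, let $P\subseteq Y$ have at most $t$ elements. Choose for each price in $P$ one item of $x$ with that price. This gives a vector $z\le x$ with $|z|\le t$ and price set $P$. By Theorem 1(i) it is undominated, so by induction the call for its signature returns it. Thus every such $P$ occurs in $\mathcal F$. By Theorem 4, $Y\subseteq U_P$ for some entry $P$. By induction the corresponding call in Step 3 returns $x$. The argument is unaffected if $\mathcal F$ also contains price sets of dominated vectors.

To bound the time of Step 1, put $\mu=2^{2^u}\ge2$. The number of multisets tried is the coefficient of $\xi^j$ in $(1-\xi)^{-|U|}$. Evaluating this series at $\xi=1/\mu$ bounds the coefficient by

$$\mu^j(1-1/\mu)^{-|U|}\le 2^{k2^{u-v}}\,4^{|U|/\mu}\le Q^2\cdot 4^k=Q^4.$$

Here we used $(1-1/\mu)^{-\mu}\le4$. Step 1 therefore takes time $(QnL)^{O(1)}$.

Steps 2 and 3 make fewer than $Q$ calls to run through the entries $P$. For each entry, one further pass through $\mathcal F$, with a counter for $P$ and for each price in $U$, determines $U_P$. One more call then treats $U_P$. There are thus at most $3Q^2$ recursive calls, and $(QnL)^{O(1)}$ other work.

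In every recursive call, the difference $u-v$ is replaced by a number at most $\lceil(u-v)/2\rceil$. The depth is consequently at most $\delta=\lceil\log\max(1,u-v)\rceil$, and the total time is $(3Q^2)^{\delta}(QnL)^{O(1)}$.

Each level holds a bounded number of signatures, vectors with at most $k$ nonzero components, and sets of at most $p$ prices. It also holds at most $p+1$ counters of $k$ bits. Since $k$, $p$ and $\delta$ are $L^{O(1)}$, so is the space. ∎

**Proof of Theorem 6.** Let $U$ be the set of prices of the undominated unit vectors. It is found by comparing the columns in pairs, and $|U|\le\min(p,Q)$ by (3). Let $u\ge0$ be the least integer with $|U|\le k\,2^{2^u}$. Then $u\le\log k$.

For each $\sigma\in\Sigma_k$, call $\mathrm{BEST}(U,u,0,\sigma)$. Whenever a vector is returned, apply Theorem 2 to its support. Report unboundedness if some restriction is unbounded, and infeasibility if all are infeasible. Otherwise report the best solution found.

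To see that this is correct, take any feasible vector, and let $x$ be the undominated vector with the same signature. Then $x$ is feasible and has at least the same objective value. Let $z$ be the indicator vector of its support. By Theorem 1, $z$ is undominated and $|z|<k$. The unit vectors below $z$ are undominated too, so the price set of $z$ lies in $U$. By Theorem 5 the vector $z$ is returned, and by Theorem 2 one of the restrictions admits $x$. The supremum in (2) is therefore the largest of the suprema in the finitely many restrictions solved.

The total time is $Q^{O(\log(2+u))}(nL)^{O(1)}$, and the space is $L^{O(1)}$. Since $u\le\lceil\log\log(p+15)\rceil$, we have $\log(2+u)=O(\lambda(p))$. If $p=O(k)$, then $u=O(1)$. Both assertions follow from $k=\Theta(m\log2m\Delta)$. ∎

**Proof of the Corollaries to Theorem 6.** For Corollary 1, write each $|c_i|$ in base $2m\Delta$ and give its digits the sign of $c_i$. Append the digits to $A$ as $O(m)$ new rows, on which $K$ imposes no condition. The whole objective is now a linear function of the enlarged $Ax$. It can be placed in $d$, leaving all prices zero. The new problem has $O(m)$ rows, entries at most $2m\Delta$ in absolute value, and $p=1$.

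Corollary 2 is the case $m=1$, $d=0$ and $K=(-\infty,b]$.

For Corollary 3, index the columns by pairs consisting of a stock length and a pattern in $\{0,\dots,\Delta\}^m$. The column is the pattern if it fits, and zero otherwise. Its price is minus the cost of the stock length. Let $d=0$, and let $K$ require that the demands be met. Each column is computed from its index in polynomial time. We have $p\le q$ and $n=q(\Delta+1)^m$, so $L$ is polynomial in the input length, and the factor $n^{O(1)}$ is absorbed in the stated bound. ∎

**Proof of Theorem 7.** Let $r\ge4$ and $s=r^2$, and choose a prime $q$ with $2^r<q<2^{r+1}$. Then $s<q$. Put $R=sq$, $G=R^r$ and $H=s2^sG$. There are $n=sq$ items $(j,y)$, with $1\le j\le s$ and $0\le y<q$. We call $j$ the *group* of the item. Define

$$g(j,y)=\sum_{l=0}^{r-1}(yj^{\,l}\bmod q)\,R^{l},\qquad a_{(j,y)}=g(j,y)+2^{j-1}G+H.$$

A sum of at most $s$ values of $g$ involves no carries in base $R$, and is less than $G$. Among the $q^s$ ways of choosing one item from each group, let $g_0$ be a most frequent total of $g$. Put

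$$b=g_0+(2^s-1)G+sH,$$

and let $S$ be the set of vectors with $ax=b$.

We determine $S$. Since $b<(s+1)H$, a member of $S$ has at most $s$ items. Its terms other than $H$ then total less than $H$, so it has exactly $s$ items. Its values of $g$ must total $g_0$, and its $s$ powers $2^{j-1}$ must total $2^s-1$. These powers are distinct, because $2^s-1$ is not a sum of fewer than $s$ powers of two. Thus $S$ consists precisely of the choices of one item from each group with total $g_0$. In particular

(5) $\quad|S|\ge q^s/G\ge q^{s-2r}$.

Take a fixed scheme for (1), and substitute $c=Ma+c'$, with $c'$ an arbitrary rational vector and $M$ large. Each subexpression becomes a term in $M$, whose coefficient does not depend on $c'$, plus a function of $c'$. At each maximum, discard an operand whose coefficient is strictly smaller than that of the other. For large $M$ the optimal value of (1) is $Mb+\max_{x\in S}c'x$. We therefore obtain a scheme, no longer than the original, that equals $\max_{x\in S}c'x$ for every rational $c'$.

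Associate a set of vectors with each subexpression: a unit vector with a price, the union with a maximum, and the set of pairwise sums with a sum. The set belonging to the whole scheme has the same convex hull as $S$. As $S$ consists of vectors of zeros and ones, every member of $S$ is a vertex of this hull, and the hull contains no other integer point. The two sets are therefore equal.

It follows that the set $T$ of any subexpression has a translate, by a nonnegative integer vector, inside $S$. All members of $T$ consequently use the same groups, say $f$ of them, once each, and have the same total of $g$. That total determines $\sum_j y_jj^{\,l}$ modulo $q$ for $0\le l<r$. These equations form a Vandermonde system of rank $\min(f,r)$, so

(6) $\quad|T|\le q^{\,f-\min(f,r)}$.

Put $\varphi(f)=r\ln(1+f/r)$. We claim that a subexpression of length $\ell$ satisfies

$$|T|\le\ell\,q^{\,f-\varphi(f)}.$$

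For a single price this follows from $\varphi(1)\le1$. At a maximum both operands have the same $f$, and their bounds add. At a sum, let the operands use $f_1\ge f_2\ge1$ groups, so that $f=f_1+f_2$. Then

$$\varphi(f)-\varphi(f_1)\le\frac{rf_2}{r+f_1}\le\min(f_2,r).$$

Multiplying the inductive bound for the first operand by (6) for the second proves the claim.

Apply the claim to the whole scheme, where $f=s$. By (5) its length is at least

$$q^{\varphi(s)-2r}=q^{\,r(\ln(1+r)-2)}=2^{\Omega(r^2\log r)}.$$

Since $\log\Delta=\Theta(r^2)$ and $\log n=\Theta(r)$, this is $\Delta^{\Omega(\log\log n)}$. ∎
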